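\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\LT}{\mathcal L_\Theta}
\newcommand{\bB}{\bar B}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ang}{ang}

\begin{document}

\title{Linear Convergence of Matrix Thresholding for Reduced Rank Vector Generalized Linear Models with Fixed Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular value penalized vector generalized linear models can be fitted by iterative matrix thresholding. She proved that the objective decreases and that, under a continuity assumption, limit points are fixed points. We show that bounded iterates converge linearly, identify the rank of their limit, and satisfy the continuity assumption automatically. For the rank-Frobenius, Schatten, Berhu and nuclear norm penalties this holds for every data set, in almost every basis of the predictor space. For an arbitrary thresholding rule it holds for almost every design, under explicit counting conditions. The responses are never perturbed, so they may be discrete, and no restricted strong convexity is assumed. A Gaussian example with a continuum of limit points shows that an exceptional set is unavoidable.
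\end{abstract}

\section{Background}

When many responses are predicted from many variables, a coefficient matrix of low rank reduces the number of unknowns and supplies a few predictive linear features. For squared error and a rank constraint, the fit has a closed form \cite{And}. Binary and count responses, and most other penalties on the singular values, call for an iterative method.

She \cite{She13} gave one algorithm for all of these vector generalized linear models (GLMs). It alternates a gradient step with a thresholding rule $\Theta$ applied to the singular values. The main result there, Theorem 2.1, says that under a step size condition the penalized likelihood improves at each step. It also says that a limit point is a fixed point, provided $\Theta$ is continuous at certain singular values that depend on this unknown point. No rate is given, and uniqueness of the limit point is reported only as an experimental observation.

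Two general tools bear on these gaps. The Kurdyka--{\L}ojasiewicz (KL) inequality gives convergence of bounded sequences for tame penalties \cite{ABS}. It does not cover all rules, and it gives a linear rate only if the KL exponent is at most $1/2$. Alternatively, almost every linear perturbation makes the critical points of a tame function nondegenerate \cite{DIL}. In a GLM the linear term is supplied by the responses. Binary and count responses form a null set, so a statement about almost all responses says nothing about them.

This paper proves linear convergence with the responses held fixed. For most penalties considered in \cite{She13}, the predictors may be arbitrary as well, with $p>n$ and exact collinearity allowed. It suffices to express them in a generic basis, which can be arbitrarily close to the original one. For a completely general rule we use a generic design. We also show that the limit point need not be unique without some such proviso.

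Section 2 treats the penalized problem and states the main theorem. Section 3 covers the rank constrained algorithm. Section 4 gives two counterexamples, and Section 5 concludes. The proofs are in the Appendix.

\section{Penalized Vector GLMs with Fixed Responses}

We first describe the rules and then the model. Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and ``null'' refers to Lebesgue measure.

\subsection{Thresholding rules and their graphs}

As in \cite{She09,She13}, a \emph{thresholding rule} is an odd, nondecreasing, unbounded function $\Theta:\R\to\R$ with $0\le\Theta(t)\le t$ for $t\ge0$. Tuning parameters are fixed and suppressed. Put $\Theta^{-1}(v)=\sup\{t:\Theta(t)\le v\}$, and let $\LT\in[0,1]$ satisfy $(\Theta^{-1})'\ge1-\LT$ almost everywhere on $(0,\infty)$. The value $\LT=1$ is always admissible. The associated penalty is
\[
P_\Theta(s)=\int_0^{|s|}\{\Theta^{-1}(v)-v\}\,dv .
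\]
The matrix rule $\Theta^\sigma$ applies $\Theta$ to the $p\wedge m$ singular values of a $p\times m$ matrix and keeps the singular vectors.

Let $\tau=\sup\{t:\Theta(t)=0\}$, and let $\mathcal E$ be the countable set formed by $\tau$ and the positive discontinuity points of $\Theta$. Let $\Gamma$ be the closure of $\{(\Theta(t),t-\Theta(t)):t\ge0\}$. Its matrix version $\Gamma^\sigma$ consists of the pairs of $p\times m$ matrices
\begin{equation}\label{graph}
(B,N)=\big(U\diag(s_i)V^T,\ U\diag(u_i)V^T\big),\qquad (s_i,u_i)\in\Gamma,
\end{equation}
where $U$ and $V$ have $p\wedge m$ orthonormal columns. This set is closed and contains $(\Theta^\sigma(Z),Z-\Theta^\sigma(Z))$ for every $Z$.

\begin{definition}[Product condition]
A rule satisfies the \emph{product condition} if $\tau>0$ and there are an open interval $J\subset(0,\infty)$ and a locally Lipschitz $\psi:J\to(0,\infty)$ such that
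\[
su\in J\quad\text{and}\quad u=\psi(su)\qquad\text{whenever }(s,u)\in\Gamma,\ s>0 .
\]
\end{definition}

Where the penalty is differentiable, $u=P_\Theta'(s)$. The condition thus asks that $sP_\Theta'(s)$ determine $s$ on the positive range of $\Theta$. It allows jumps and nonconvexity, and it requires no tameness. Table \ref{tab} gives examples.

\begin{table}[ht]
\centering\small
\caption{Penalties whose rules satisfy the product condition. All parameters are positive.}\label{tab}
\begin{tabular}{llll}
\hline
Penalty & $u$ for $s>0$ & $\psi(c)$ & $J$\\
\hline
Rank-Frobenius (hard-ridge) & $\eta s$ & $\sqrt{\eta c}$ & $(0,\infty)$\\
Schatten, $\lambda s^q$ with $q<1$ & $\lambda qs^{q-1}$ & $c(\lambda q/c)^{1/q}$ & $(0,\infty)$\\
Nuclear norm (soft) & $\lambda$ & $\lambda$ & $(0,\infty)$\\
Berhu & $\lambda\max(1,s/M)$ & $\max(\lambda,\sqrt{\lambda c/M})$ & $(0,\infty)$\\
Log-sum, $\lambda\log(1+s/\epsilon)$ & $\lambda/(\epsilon+s)$ & $(\lambda-c)/\epsilon$ & $(0,\lambda)$\\
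\hline
\end{tabular}
\end{table}

\subsection{Convergence for singular-value penalized vector GLMs}

Let $Y\in\R^{n\times m}$ hold the responses and $X\in\R^{n\times p}$ the predictors. The intercept column $x_0$ is a nonzero multiple of $\one$. We write $\bB=(\alpha,B)$ for the intercepts $\alpha\in\R^m$ and the slopes $B\in\R^{p\times m}$. The cumulant function $b$ of the exponential family is assumed finite on $\R$; we use only that it is real analytic with $b''>0$. With $\theta=x_0\alpha^T+XB$, define
\[
\ell(\bB)=\sum_{i,k}\{b(\theta_{ik})-y_{ik}\theta_{ik}\},\qquad
F(\bB)=\ell(\bB)+\sum_iP_\Theta(\sigma_i(B)),
\]
and let $R=Y-b'(\theta)$ be the residual matrix. The algorithm of \cite{She13} is
\begin{equation}\label{alg}
B^{(j+1)}=\Theta^\sigma(B^{(j)}+X^TR^{(j)}),\qquad
\alpha^{(j+1)}=\alpha^{(j)}+R^{(j)T}x_0 .
\end{equation}
As there, $\rho$ is the supremum of the largest eigenvalue of $\nabla^2\ell$ over the segments joining $\bB^{(j)}$ and $\bB^{(j+1)}$, $j\ge1$.

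\paragraph{Remarks.}
(i) We assume that each column mean of $Y$ lies in $b'(\R)$. For binary data this excludes only constant columns. Without it, the equation $R^Tx_0=0$ has no solution and \eqref{alg} has no fixed point. (ii) The penalties in \cite{She13} may differ from $P_\Theta$ by a constant and by a nonnegative function that vanishes on the range of $\Theta$. This changes $F(\bB^{(j)})$, $j\ge1$, only by a constant.

\medskip
For $(B,N)\in\Gamma^\sigma$, we measure the failure of stationarity by
\[
e(\bB,N)=\big(\|N-X^TR\|^2+\|R^Tx_0\|^2\big)^{1/2}.
\]

\begin{definition}[Regular stationary point]
Put $N^*=X^TR^*$. The point $\bB^*$ is \emph{stationary} if $R^{*T}x_0=0$ and $(B^*,N^*)\in\Gamma^\sigma$. It is \emph{regular} if, in addition,
\begin{itemize}
\item[(R1)] no singular value of $B^*+N^*$ lies in $\mathcal E$;
\item[(R2)] for some $\kappa$, $\|\bB-\bB^*\|\le\kappa\,e(\bB,N)$ for all $(\bB,N)$ near $(\bB^*,N^*)$ with $(B,N)\in\Gamma^\sigma$.
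\end{itemize}
\end{definition}

\begin{proposition}\label{prop}
Let the rule, the data and the starting point be arbitrary, and suppose $C=2-\LT-\rho>0$. Then
\begin{equation}\label{descent}
F(\bB^{(j)})-F(\bB^{(j+1)})\ge C\|\bB^{(j)}-\bB^{(j+1)}\|^2/2,\qquad j\ge1,
\end{equation}
and every limit point is stationary. If some limit point $\bB^*$ is regular, then
\begin{itemize}
\item[(C1)] $\|\bB^{(j)}-\bB^*\|=O(\gamma^j)$ for some $\gamma\in(0,1)$;
\item[(C2)] $\Theta$ is continuous at every singular value of $B^*+N^*$, and $\bB^*$ is a fixed point of \eqref{alg};
\item[(C3)] $\rank B^{(j)}=\rank B^*$ for all large $j$.
\end{itemize}
\end{proposition}

See Appendix \ref{app:prop}. Inequality \eqref{descent} is due to \cite{She13}, and the passage from an error bound to a linear rate follows \cite{LT}. The main work is to establish regularity.

Let $y_1,\dots,y_n\in\R^m$ be the rows of $Y$, and put
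\[
\nu(Y)=\min_{v\ne0,\ c\in\R}\#\{i:v^Ty_i\ne c\},\qquad d_r=m(r+1).
\]
Thus every affine hyperplane misses at least $\nu(Y)$ rows, and $d_r$ is the number of coefficients in a model with $r$ features.

\begin{theorem}\label{main}
\begin{itemize}
\item[(a)] Let $X$ and $Y$ be arbitrary, and let $\Theta$ satisfy the product condition. For almost every $G\in\R^{p\times p}$, all stationary points of the problem with predictor matrix $XG$ are regular.
\item[(b)] Let $\Theta$ be an arbitrary thresholding rule, put $d=d_{p\wedge m}$, and let $Y$ be any matrix with $\nu(Y)\ge2d$. Suppose either that $\Theta(t+)<t$ for all $t>0$, or that $n\ge p+d$. For almost every $X\in\R^{n\times p}$, all stationary points are regular.
\end{itemize}
In both cases, for every starting point with $\rho<2-\LT$, either $\|\bB^{(j)}\|\to\infty$ or the whole sequence converges and (C1)--(C3) hold. The first alternative cannot occur if $\ell$ is bounded below and $P_\Theta$ is unbounded.
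\end{theorem}

The proof is given in Appendices \ref{app:a} and \ref{app:b}. The exceptional sets do not depend on the starting point, so the zero start and warm starts are covered. The proof of (b) also shows that its conditions with $d=d_r$ suffice for all stationary points of rank at most $r$.

Replacing $X$ by $XG$ preserves the family of fitted models and the rank of each. Only the inner product used to compute singular values changes, and $G$ may be drawn from any density concentrated near the identity. Part (a) is not a linear perturbation in disguise, because a change of basis leaves the matrix $B^TX^TR$ unchanged. Instead, we represent each stationary point as a ridge fit on its own extracted features. These features, together with one free matrix block, then parametrize the inner products on $\R^p$.

\begin{example}[\textbf{Gaussian responses}]
Here $\rho=\|[x_0,XG]\|_2^2$. Take any data set and any penalty in Table \ref{tab}. For almost every $G$ with $\rho<2-\LT$, the iterates converge linearly from every starting point. Neither $X$ nor $Y$ needs full rank.
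\end{example}

\begin{example}[\textbf{Binary responses}]
For logistic regression, $\ell\ge0$ and $\rho\le\|[x_0,XG]\|_2^2/4$. The same conclusion therefore holds when this bound is below $2-\LT$, even for separable classes, categorical predictors and $p\gg n$.

Part (b) adds the pure rank penalty, SCAD and MCP when $n\ge p+d$. It also adds, for every $p$, any rule divided by a ridge factor $1+\eta>1$. There are finitely many binary matrices $Y$, so one null set serves all those with $\nu(Y)\ge2d$. Hence the conclusion holds almost surely on that event whenever $X$ has a density, however $Y$ depends on $X$. For indicator coding of $m+1$ classes, $\nu(Y)$ is the size of the smallest class.
\end{example}

\paragraph{Some related works.}
Under a KL assumption, convergence of the whole sequence is known from \cite{ABS}. Linear rates for nonconvex spectral penalties have been obtained under further hypotheses. These include conditions at the limit in matrix completion \cite{Wen}, restricted strong convexity \cite{LiWu}, and limited concavity in denoising \cite{Wang}. Chen, Sun and Zhang \cite{CSZ} obtain KL exponent $1/2$ for factorized Schatten penalized least squares, at a class of critical points and under conditions on the tuning parameter. She, Wang and Jin \cite{SWJ} prove geometric decay of the statistical error of thresholding iterates, down to a statistical tolerance, under regularity conditions. Theorem \ref{main} assumes no lower curvature bound and nothing about the limit.

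The closest results in method are those of Drusvyatskiy, Ioffe and Lewis \cite{DIL}, who use generic linear perturbations and shifts of tame problems. We perturb neither the responses nor the offsets, and the rule need not be tame. Fixing the response and taking a generic design goes back at least to the lasso uniqueness theorem of Tibshirani \cite{Tib}. Regularizers that make a smooth loss a Morse function are studied in \cite{BCL}. Our proofs also borrow the view of a spectral penalty as an adaptive ridge penalty \cite{AEP} and Minty's parametrization of a monotone graph \cite{Minty}.

\section{Rank Constrained Vector GLMs}

The second algorithm in \cite{She13} minimizes $F^\#(\bB)=\ell(\bB)+\eta\|B\|^2/2$ subject to $\rank B\le r$. It replaces the first update in \eqref{alg} by
\begin{equation}\label{alg2}
B^{(j+1)}=(1+\eta)^{-1}\,\Pi_r(B^{(j)}+X^TR^{(j)}),
\end{equation}
where $\Pi_r$ selects any best approximation of rank at most $r$. Theorem 3.1 of that paper gives \eqref{descent} for $F^\#$, with $C=1-\rho$, when $\rho\le1$.

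\begin{theorem}\label{constr}
Let $X$ and $Y$ be arbitrary, $\eta>0$ and $1\le r\le p\wedge m$. For almost every $G$, every sequence generated by \eqref{alg2} with predictor matrix $XG$ and $\rho<1$ converges linearly, as in (C1).
\end{theorem}

See Appendix \ref{app:constr} for the proof.

\section{Counterexamples}

Neither the product condition nor the exceptional set can simply be deleted from Theorem \ref{main}(a).

\paragraph{Example 1.}
Let $\Theta(t)=(t+\sqrt{t^2-4})/2$ for $t>2$, and $\Theta=0$ on $[0,2]$. Then $su=1$ whenever $s>0$, so the product condition fails. Take the Gaussian model with $X=(1,-1)^T/\sqrt2$, $Y=2X$, $\|x_0\|<1$ and $G=g\in(0,1)$. Start from $\alpha^{(0)}=0$ and $B^{(0)}>1/g$. One step $B\mapsto B_+$ satisfies
\[
B_++1/B_+=(1-g^2)B+2g=B+1/B-(1-gB)^2/B .
\]
So $\epsilon_j=B^{(j)}-1/g$ decreases to zero, and $\epsilon_{j+1}=\epsilon_j-\{g^3/(1-g^2)+o(1)\}\epsilon_j^2$. The error is of exact order $1/j$ for \emph{every} $g\in(0,1)$.

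\paragraph{Example 2.}
On exceptional designs, convergence itself can fail.

\begin{proposition}\label{counter}
There are a Gaussian data set with $(n,p,m)=(16,8,2)$ and $X$ of full column rank, a Lipschitz rule satisfying the product condition, and a starting point, such that $\rho<1$ and the iterates \eqref{alg} are bounded and have a continuum of limit points.
\end{proposition}

See Appendix \ref{app:counter}. Nonconvergent descent trajectories are classical when the smooth objective may be chosen freely; see \cite{AMA}. Here the loss is a strongly convex quadratic, and the only function at our disposal is the scalar rule $\Theta$. All hypotheses of Theorem 2.1 of \cite{She13} hold, including continuity.

The rule constructed satisfies $\Theta(t)\le t/2$ for $t\ge0$. We may also append observations with zero predictors and centered responses in general position, rescaling $x_0$. This leaves the iterates unchanged and makes $\nu(Y)$ as large as desired. Thus part (b) needs its exceptional set too.

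\section{Conclusion}

For the penalties in Table \ref{tab}, a generic basis of the predictor space makes bounded matrix thresholding iterates converge linearly on every data set. A generic design does the same for arbitrary rules, under counting conditions. The rates are asymptotic, with constants that depend on the problem, and the limit is not claimed to be a minimizer. Our results do not cover the pure rank penalty, SCAD or MCP when $p\ge n$, unless a ridge factor is added.

\appendix

\section{Proof of Proposition \ref{prop}}\label{app:prop}

The increments of a nondecreasing function dominate the integral of its derivative. Hence $\Theta^{-1}(v)-(1-\LT)v$ is nondecreasing. It is also nonnegative, so $h(s)=P_\Theta(s)+\LT s^2/2$ is even and convex.

If $t\ge0$ and $s=\Theta(t)$, then $\Theta^{-1}(v)\le t$ for $0<v<s$ and $\Theta^{-1}(v)\ge t$ for $v>s$. Passing to the closure, we get $u+\LT s\in\partial h(s)$ for all $(s,u)\in\Gamma$. By \cite{Lewis}, the function $\sum h(\sigma_i(\cdot))$ is convex, and $U\diag(w_i)V^T$ is a subgradient at $U\diag(s_i)V^T$ whenever $w_i\in\partial h(s_i)$. With $\mathcal P=\sum P_\Theta(\sigma_i(\cdot))$, this gives
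\begin{equation}\label{subgrad}
\mathcal P(A)\ge\mathcal P(B)+\langle N,A-B\rangle-\LT\|A-B\|^2/2
\end{equation}
for all $A$ and all $(B,N)\in\Gamma^\sigma$.

Put $N^{(j+1)}=B^{(j)}+X^TR^{(j)}-B^{(j+1)}$, $\delta_j=\|\bB^{(j+1)}-\bB^{(j)}\|$ and $F_j=F(\bB^{(j)})$. The update reads
\[
(0,N^{(j+1)})=\bB^{(j)}-\nabla\ell(\bB^{(j)})-\bB^{(j+1)} .
\]
Apply \eqref{subgrad} at $(B^{(j+1)},N^{(j+1)})$ with $A=B^{(j)}$, and combine it with
\[
\ell(\bB^{(j+1)})\le\ell(\bB^{(j)})+\langle\nabla\ell(\bB^{(j)}),\bB^{(j+1)}-\bB^{(j)}\rangle+\rho\delta_j^2/2 .
\]
This proves \eqref{descent}. Next, $E_{j+1}=\nabla\ell(\bB^{(j+1)})+(0,N^{(j+1)})$ is the difference of the values of $\bB-\nabla\ell(\bB)$ at two consecutive iterates. Since $0\preceq\nabla^2\ell\preceq2I$ between them,
\begin{equation}\label{res}
e(\bB^{(j+1)},N^{(j+1)})=\|E_{j+1}\|\le\delta_j .
\end{equation}
If $\bB^*$ is a limit point, continuity of $F$ gives $F_j\downarrow F_*=F(\bB^*)$. Hence $\delta_j\to0$. By \eqref{res} and closedness of $\Gamma^\sigma$, $\bB^*$ is stationary.

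Suppose it is regular, and fix a small $\epsilon>0$. For large $j$, (R2) and \eqref{res} show that
\[
\|\bB^{(j)}-\bB^*\|<2\epsilon\quad\Longrightarrow\quad\|\bB^{(j)}-\bB^*\|\le\kappa\delta_{j-1}<\epsilon .
\]
The next iterate is then again within $2\epsilon$. By induction the right-hand bound holds for all large $j$. Convexity of $\ell$ and \eqref{subgrad} now give
\begin{equation}\label{gap}
F_{j+1}-F_*\le\langle E_{j+1},\bB^{(j+1)}-\bB^*\rangle+\tfrac12\|\bB^{(j+1)}-\bB^*\|^2
\le K(F_j-F_{j+1}),
\end{equation}
where $K=(2\kappa+\kappa^2)/C$. Thus $F_j-F_*$ eventually contracts by the factor $K/(1+K)$. Since $\|\bB^{(j+1)}-\bB^*\|^2\le2\kappa^2(F_j-F_*)/C$, (C1) follows.

If $(s,u)\in\Gamma$ and $\Theta$ is continuous at $s+u$, then $s=\Theta(s+u)$. So (R1) implies (C2). Finally, on $\Gamma$ we have $s=0$ if $s+u<\tau$, and $s>0$ if $s+u>\tau$. Therefore (R1) also implies that
\begin{equation}\label{rank}
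\rank B=\rank B^*\quad\text{for all }(B,N)\in\Gamma^\sigma\text{ near }(B^*,N^*),
\end{equation}
which gives (C3). \qed

\section{Proof of Theorem \ref{main}(a)}\label{app:a}

We begin with two lemmas that are used in both parts.

\begin{lemma}\label{sard}
Let $\Omega\subset\R^k$ be open, $\pi:\Omega\to\R^k$ locally Lipschitz, and $\Omega_0\subset\Omega$ null. For almost every $w$, each $x^*\in\pi^{-1}(w)$ lies outside $\Omega_0$ and satisfies $\|x-x^*\|=O(\|\pi(x)-w\|)$ as $x\to x^*$.
\end{lemma}

\begin{proof}
By Rademacher's theorem, $\pi$ is differentiable off a null set. It maps null sets to null sets, and by the area formula the points with singular derivative have a null image \cite[Chapter 3]{EG}. So for almost every $w$, each preimage avoids $\Omega_0$ and has an invertible derivative. This gives the bound.
\end{proof}

\begin{lemma}\label{profile}
For $\Xi\in\R^{n\times m}$, the loss at $\theta=x_0\alpha^T+\Xi$ has a unique minimizer $\hat\alpha(\Xi)$, which is analytic in $\Xi$. The minimum $f(\Xi)$ is convex and analytic, and $\hat R=-\nabla f$ is the residual at the minimizer. At a stationary point, (R2) holds as soon as
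\begin{equation}\label{eb}
\|B-B^*\|=O(\hat e),\qquad \hat e=\|N-X^T\hat R(XB)\|,
\end{equation}
for $(B,N)\in\Gamma^\sigma$ near $(B^*,N^*)$.
\end{lemma}

\begin{proof}
Let $\bar\theta_k$ and $\bar y_k$ be column means. By Jensen's inequality the loss is at least
\begin{equation}\label{jensen}
n\sum_k\{b(\bar\theta_k)-\bar y_k\bar\theta_k\}-\sum_{i,k}y_{ik}(\theta_{ik}-\bar\theta_k).
\end{equation}
Each term in braces is coercive because $\bar y_k\in b'(\R)$. The last sum is linear in $\Xi$ and does not involve $\alpha$. So a minimizer exists. The Hessian in $\alpha$ is positive definite, which gives uniqueness and, by the implicit function theorem, analyticity. Partial minimization preserves convexity, and the formula for $\nabla f$ follows by the chain rule.

Near a stationary point, the same Hessian gives $\alpha-\hat\alpha(XB)=O(e)$. Hence $\hat e=O(e)$ and $\alpha-\alpha^*=O(e+\|B-B^*\|)$. The last claim follows.
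\end{proof}

If $\ell$ is bounded below and $P_\Theta$ is unbounded, then \eqref{descent} bounds $B^{(j)}$, and \eqref{jensen} bounds $\alpha^{(j)}$. A sequence that does not tend to infinity has a limit point. By Proposition \ref{prop}, only the regularity assertions of Theorem \ref{main} remain to be proved.

For invertible $G$, put $D=(GG^T)^{-1}$. The map $G\mapsto D$ is a submersion onto the positive definite matrices, so it suffices to exclude a null set of $D$. Let $S(A)=X^T\hat R(XA)$, a function that does not depend on $G$. For the design $XG$,
\[
\hat e=\|N-G^TS(GB)\|.
\]
We treat the stationary points of a fixed rank $r$ for which the first $r$ rows of $GB^*$ are independent. The finitely many other choices of rows are handled in the same way. Empty blocks are omitted when $r=0$ or $r=p$.

\paragraph{Step 1: a parametrization of $D$.}
For $L\in\R^{p\times r}$, let
\[
T(L)=\arg\min_{T\in\R^{r\times m}}\ f(XLT)+\|T\|^2/2 .
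\]
The objective is $1$-strongly convex. Hence $T(L)$ is the unique solution of $T=L^TS(LT)$, it is analytic on all of $\R^{p\times r}$, and
\begin{equation}\label{ridge}
\|T-T(L)\|\le\|T-L^TS(LT)\|\qquad\text{for every }T .
\end{equation}
Write $S_L=S(LT(L))$ and $C_L=T(L)T(L)^T$. When the eigenvalues of $C_L$ lie in $J$, define
\[
K(L)=S_L\,T(L)^T\,\psi(C_L)^{-2}.
\]
Then $L^TK(L)=C_L\psi(C_L)^{-2}$ is symmetric and positive definite. The map $K$ is locally Lipschitz. Indeed, for symmetric matrices with eigenpairs $(a_i,v_i)$ and $(a'_k,v'_k)$,
\[
\|\psi(A)-\psi(A')\|^2=\sum_{i,k}\{\psi(a_i)-\psi(a'_k)\}^2(v_i^Tv'_k)^2 ,
\]
so the matrix function inherits the local Lipschitz constants of $\psi$.

Split $L$ and $K=K(L)$ into their first $r$ rows $L_1,K_1$ and their other rows $L_2,K_2$. Let $\Omega$ be the set of pairs $(L,\Sigma)$ such that $L_1$ is lower triangular with positive diagonal, the eigenvalues of $C_L$ lie in $J$, and $\Sigma$ is symmetric of order $p-r$. It is open in a vector space of dimension
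\[
r(r+1)/2+r(p-r)+(p-r)(p-r+1)/2=p(p+1)/2 .
\]
Let $\pi(L,\Sigma)$ be the unique symmetric matrix $H$ with $HL=K(L)$ and lower right block $\Sigma$. Its other blocks are
\begin{equation}\label{blocks}
H_{21}=(K_2-\Sigma L_2)L_1^{-1},\qquad H_{11}=(K_1-H_{21}^TL_2)L_1^{-1}.
\end{equation}
The block $H_{11}$ is symmetric because
\[
L_1^TH_{11}L_1=L^TK-L_2^TK_2-K_2^TL_2+L_2^T\Sigma L_2 .
\]
Thus $\pi$ is a locally Lipschitz map between spaces of equal dimension, and it does not depend on $G$.

\paragraph{Step 2: the null set.}
Put $M_L=S_L\{I-T(L)^TC_L^{-1}T(L)\}$, so that $L^TM_L=0$. Let $\Omega_0$ consist of the pairs for which one of the following holds:
\begin{itemize}
\item[(i)] $C_L$ has an eigenvalue in $\{su:(s,u)\in\Gamma,\ s>0,\ s+u\in\mathcal E\}$;
\item[(ii)] $\det\{\tau^2\pi(L,\Sigma)-M_LM_L^T\}=0$.
\end{itemize}
The set in (i) is a countable subset of $(0,\infty)$, since at most three points of $\Gamma$ share a value of $s+u$. For $c>0$, the function $\det(C_L-cI)$ is analytic on the vector space of all $L$ with $L_1$ lower triangular. It is nonzero at $L=0$. So (i) defines a null set.

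For fixed $L$, we have $\pi(L,\Sigma)=\pi(L,0)+Q\Sigma Q^T$, where $Q^T=[-L_2L_1^{-1},\,I]$. The kernel of $Q^T$ is the column space of $L$. The matrix in (ii) is positive definite on this space, because $\tau^2L^TK(L)\succ0$ and $L^TM_L=0$. It is therefore positive definite on $\R^p$ when $\Sigma=tI$ with $t$ large. So the determinant is a nonzero polynomial in $\Sigma$, and (ii) defines a null set by Fubini's theorem.

From now on, let $D$ be a value for which the conclusion of Lemma \ref{sard} holds.

\paragraph{Step 3: stationary points give preimages of $D$.}
Let $(B,N)\in\Gamma^\sigma$, where $B$ has rank $r$ and the first $r$ rows of $GB$ are independent. Keep only the $r$ columns of $U,V$ in \eqref{graph} with $s_i>0$, and set
\[
L=GU\diag(\sqrt{s_i/u_i})\,W,\qquad T=W^T\diag(\sqrt{s_iu_i})\,V^T .
\]
Here $W$ is the orthogonal matrix that makes $L_1$ lower triangular with positive diagonal. Put $\tilde S=G^{-T}N$. Using $u_i=\psi(s_iu_i)$, direct multiplication gives
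\begin{equation}\label{ident}
LT=GB,\qquad T=L^T\tilde S,\qquad DL=\tilde S\,T^T\psi(TT^T)^{-2}.
\end{equation}
At a stationary point, $\tilde S=S(L^*T^*)$. Hence $T^*=T(L^*)$ and $\pi(L^*,D_{22})=D$. In particular, $(L^*,D_{22})\notin\Omega_0$.

The eigenvalues of $C_{L^*}$ are the products $s_iu_i$ with $s_i>0$. Since (i) fails, the corresponding singular values $s_i+u_i$ of $B^*+N^*$ avoid $\mathcal E$. The remaining ones are at most $\tau$, and they are singular values of $N^*(I-VV^T)=G^TM_{L^*}$. None equals $\tau$, because
\[
\tau^2I-G^TM_{L^*}M_{L^*}^TG=G^T(\tau^2D-M_{L^*}M_{L^*}^T)G
\]
is invertible. As $\Theta$ vanishes on $[0,\tau)$, this proves (R1).

\paragraph{Step 4: the error bound.}
Let $(B,N)\to(B^*,N^*)$ within $\Gamma^\sigma$. By \eqref{rank}, the factorization of Step 3 applies. We have
\[
LL^T=GB(B^TN)^+B^TG^T ,
\]
where $^+$ denotes the pseudoinverse. Since $B^TN$ has constant rank $r$, $LL^T$ converges to $L^*L^{*T}$. Continuity of the Cholesky factorization gives $L\to L^*$, and then $T\to T^*$.

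Now $\tilde S=S(LT)+O(\hat e)$. The second identity in \eqref{ident} and \eqref{ridge} give $T=T(L)+O(\hat e)$. The third identity then gives $DL=K(L)+O(\hat e)$. The blocks of $D$ obey \eqref{blocks} with $DL$ in place of $K$, so
\[
\pi(L,D_{22})-D=O(\hat e).
\]
Lemma \ref{sard} yields $L-L^*=O(\hat e)$. Therefore $GB=LT=L^*T(L^*)+O(\hat e)=GB^*+O(\hat e)$, which is \eqref{eb}. \qed

\section{Proof of Theorem \ref{main}(b)}\label{app:b}

Put $\Psi(X,B)=X^T\hat R(XB)$. Call a stationary point \emph{submersive} if the derivative of $\Psi$ in $X$ maps onto $\R^{p\times m}$ there.

\paragraph{Step 1: for almost every $X$, submersive points are regular.}
Adding \eqref{subgrad} for two pairs in $\Gamma^\sigma$ gives
\[
\langle(2B+N)-(2B'+N'),B-B'\rangle\ge\|B-B'\|^2 .
\]
So $B=H(2B+N)$ on $\Gamma^\sigma$ for a Lipschitz map $H$. Extend $H$ to a Lipschitz map on $\R^{p\times m}$.

Near a submersive point, split the entries of $X$ as $(\xi,\zeta)$, with $\xi\in\R^{pm}$ and $\partial_\xi\Psi$ invertible. By the implicit function theorem, on a product neighborhood the equation $N=\Psi(X,B)$ is equivalent to $\xi=\chi(\zeta,B,N)$, with $\chi$ analytic. Countably many such neighborhoods cover all submersive triples $(X,B,N)$. For each one, define
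\[
\pi(M,\zeta)=\big(\chi(\zeta,H(M),M-2H(M)),\ \zeta\big).
\]
This is a locally Lipschitz map from an open subset of $\R^{np}$ to $\R^{np}$. Let $\Omega_0$ be the null set on which $M$ has a singular value in the countable set $\{2s+u:(s,u)\in\Gamma,\ s+u\in\mathcal E\}$.

Let $X$ satisfy the conclusion of Lemma \ref{sard} for all these maps. A submersive stationary point has $\pi(2B^*+N^*,\zeta)=X$ for one of them, so (R1) holds. For nearby $(B,N)\in\Gamma^\sigma$, we have $\xi=\chi(\zeta,B,\Psi(X,B))$. Hence $\pi(2B+N,\zeta)-X=O(\hat e)$. The lemma and the Lipschitz property of $H$ give \eqref{eb}.

\paragraph{Step 2: for almost every $X$, all stationary points are submersive.}
We count dimensions. When all variables are confined to a bounded box, the sets below are globally subanalytic. For such sets we use three facts \cite{vdDM}, \cite[Chapter 4]{vdD}:
\begin{itemize}
\item polynomial maps do not increase dimension;
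\item a family with base of dimension $a$ and fibers of dimension at most $a'$ has dimension at most $a+a'$;
\item a subset of $\R^k$ of dimension less than $k$ is null.
\end{itemize}
A countable union over boxes removes the restriction.

Consider a stationary point of rank $r$. After permuting the predictors, write $B=UT$, where now $U=[I_r,\,A^T]^T$, $A\in\R^{(p-r)\times r}$, and $T\in\R^{r\times m}$ has rank $r$. Split $X=[X_1,X_2]$ accordingly. Let $Z=XU=X_1+X_2A$, with rows $z_i$. Write $x_0\alpha^T=\one a^T$. The $i$th residual row is $R_i=y_i-b'(a+T^Tz_i)$, so $R$ depends only on $(a,T,Z)$. The pair $(a,T)$ has $d_r$ entries.

By \eqref{graph}, the columns of $X^TRT^T$ lie in the column space of $U$. This says that $X_2^TRT^T=AX_1^TRT^T$, or
\[
(I+AA^T)X_2^TRT^T=AZ^TRT^T .
\]
Let $\rank(RT^T)=r-k$. Given $(a,T,Z,A)$, this equation leaves $X_2$ at most $(p-r)(n-r+k)$ dimensions. Given $(a,T,Z)$, the pair $(A,X_2)$ therefore has at most $(p-r)(n+k)$ dimensions. Also $X=[Z-X_2A,\,X_2]$. Thus $X$ lies in a null set whenever $(a,T,Z)$ lies in a set of dimension less than
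\begin{equation}\label{budget}
nr-k(p-r).
\end{equation}
We verify this in three cases, which include all points that are not submersive.

\emph{Case 1: $k\ge1$.} If $\Theta(t+)<t$ for all $t>0$, then $s_i>0$ implies $u_i>0$. So $X^TRT^T$ has rank $r$, and this case is empty.

Otherwise $n-p\ge d_r$. The kernel of $RT^T$ ranges over a Grassmannian of dimension $k(r-k)$. If the columns of $Q$ form a basis of it, then each $z_i$ solves
\[
Q^TT\{y_i-b'(a+T^Tz)\}=0 .
\]
The derivative in $z$ is $-Q^TTW(z)T^T$, where $W(z)=\diag\{b''(a+T^Tz)\}$. It has rank $k$, since $TW(z)T^T\succ0$. Hence the dimension is at most $d_r+k(r-k)+n(r-k)$. This is less than \eqref{budget}, because $d_r<k(n-p+k)$.

\emph{Case 2: $k=0$ and $\rank R<m$.} For some unit vector $v$, each $z_i$ is a zero of the analytic function
\[
z\mapsto v^T\{y_i-b'(a+T^Tz)\}.
\]
The indices for which this function vanishes identically share one value of $v^Ty_i$. So at least $\nu(Y)$ of the functions are nonzero. Each of these confines its $z_i$ to dimension at most $r-1$; for $r=0$ it has no zero at all. The dimension is at most $d_r+(m-1)+nr-\nu(Y)<nr$.

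\emph{Case 3: $k=0$, $\rank R=m$, and the point is not submersive.} For some $\Delta\ne0$, the gradient in $X$ of $\langle\Delta,\Psi(X,B)\rangle$ vanishes. That is,
\[
R\Delta^T=\nabla^2f(XB)[X\Delta]\,B^T .
\]
Let $X_i$ be the $i$th row of $X$, as a column vector. Differentiating $\hat R$ shows that the $i$th row of $\nabla^2f(XB)[X\Delta]$ is $W(z_i)(\Delta^TX_i+\delta)$, for one vector $\delta\in\R^m$ common to all rows. Hence
\[
\Delta R_i=UTW(z_i)(\Delta^TX_i+\delta),\qquad 1\le i\le n .
\]
The $R_i$ span $\R^m$, so $\Delta=U\Lambda$ for some nonzero $\Lambda\in\R^{r\times m}$. Normalize $\|\Lambda\|=1$. Then each $z_i$ is a zero of
\[
z\mapsto\Lambda y_i-\Lambda b'(a+T^Tz)-TW(z)(\Lambda^Tz+\delta).
\]
The indices for which this map vanishes identically share one value of $\Lambda y_i$. So again at least $\nu(Y)$ of the maps are nonzero. The parameters $(a,T,\delta,\Lambda)$ have $2d_r-1$ dimensions. The total dimension is at most $2d_r-1+nr-\nu(Y)<nr$.

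Steps 1 and 2 together prove part (b). \qed

\section{Proof of Theorem \ref{constr}}\label{app:constr}

Replace $\Gamma^\sigma$ by the closed set of pairs $(B,N)$ for which $(1+\eta)B$ is a best approximation of $B+N$ of rank at most $r$. Such a pair has $N=\eta B+N_\perp$, where
\[
B^TN_\perp=0,\qquad N_\perp B^T=0,\qquad \|N_\perp\|_2\le(1+\eta)\sigma_r(B).
\]
By \eqref{jensen}, $F^\#$ is coercive. The descent inequality and \eqref{res} therefore yield a limit point $\bB^*$ that is stationary for this set of pairs.

The two orthogonality relations give $\langle N_\perp,B^*\rangle=\langle N_\perp,(B^*-B)(B^*)^+(B^*-B)\rangle$. Using convexity, we obtain
\begin{align}
F^\#(\bB)-F^\#(\bB^*)&\le\langle\nabla F^\#(\bB),\bB-\bB^*\rangle\notag\\
&\le e(\bB,N)\|\bB-\bB^*\|+\|N_\perp\|\,\|(B^*)^+\|_2\,\|B-B^*\|^2 .\label{gap2}
\end{align}
This replaces the first inequality in \eqref{gap}, with a different constant. So it remains to prove (R2).

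If $\rank B^*=r$, all nearby pairs have rank $r$. The parametrization, the factorization and the error bound of Appendix \ref{app:a} then apply with $\psi(c)=\sqrt{\eta c}$ and $\Omega_0=\emptyset$. They give (R2) for almost every $G$.

If $\rank B^*<r$, then $N_\perp^*=0$ and $\nabla F^\#(\bB^*)=0$. The Hessian of $F^\#$ is positive definite. Hence the inner product in \eqref{gap2} is locally at least $c\|\bB-\bB^*\|^2$ for some $c>0$. Since $N_\perp\to0$, the last term can be absorbed, and (R2) follows. \qed

\section{Proof of Proposition \ref{counter}}\label{app:counter}

We first regard the ratios $\Theta(\sigma_i)/\sigma_i$ as controls, and use them to move the iterates back and forth along a curve of fixed points. We then show that a single rule realizes all the controls.

\paragraph{Step 1: the data.}
Let $\phi^0=(1/3,1/4)$ and $\mu_a=a/5$ for $1\le a\le4$. By partial fractions, there are numbers $\gamma_a$ with
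\[
g(t):=c\,\frac{(t-\phi_1^0)^2(t-\phi_2^0)^2}{\prod_a(1-\mu_at)}=g(0)+\sum_a\frac{\gamma_at}{1-\mu_at}.
\]
Choose $c>0$ so small that all $|\gamma_a|<1$. Stack the blocks $C_a=\diag(\sqrt{1+\gamma_a},\sqrt{1-\gamma_a})$ into $C\in\R^{8\times2}$, and let $M=\diag(\mu_1I_2,\dots,\mu_4I_2)$. Take
\[
X=\frac1{\sqrt2}\begin{bmatrix}I\\-I\end{bmatrix}(I-M)^{1/2},\qquad
Y=X(I-M)^{-1}C,\qquad x_0=\one/5 .
\]
Then $\rho=4/5$, and a zero intercept stays zero. In the variable $Z=MB+C$, the iteration is $Z\mapsto C+M\Theta^\sigma(Z)$.

\paragraph{Step 2: a curve of fixed points.}
Let $v_1=(\cos\omega,\sin\omega)^T$ and $v_2=(-\sin\omega,\cos\omega)^T$. For small $z\in\R^2$, put $\phi=\phi^0+z$ and $\Phi(\omega,z)=\sum_i\phi_iv_iv_i^T$. Let $\ang(Z)$ be the angle of the leading right singular vector of $Z$. All angles below are near $\pi/4$. The map
\[
\mathcal T(Z,z)=C+MZ\,\Phi(\ang(Z),z)
\]
agrees with the iteration whenever $\Theta(\sigma_i(Z))=\phi_i\sigma_i(Z)$ for $i=1,2$.

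Let $\hat Z(\omega,z)$ have blocks $C_a\{I-\mu_a\Phi(\omega,z)\}^{-1}$, so that $\hat Z=C+M\hat Z\Phi$. With $h(t)=\sum_a(1-\mu_at)^{-2}$, we compute
\begin{gather*}
\|\hat Zv_1\|^2=h(\phi_1)+g'(\phi_1)\cos2\omega,\qquad
\|\hat Zv_2\|^2=h(\phi_2)-g'(\phi_2)\cos2\omega,\\
\langle\hat Zv_1,\hat Zv_2\rangle=-\frac{g(\phi_1)-g(\phi_2)}{\phi_1-\phi_2}\sin2\omega .
\end{gather*}
Both $\phi_i^0$ are double zeros of $g$, with $g''(\phi_i^0)>0$. Put $t_i=h(\phi_i^0)^{1/2}$, so that $t_1>t_2$. For $\omega$ near $\pi/4$, the formulas above give
\begin{equation}\label{sv}
\sigma_i(\hat Z(\omega,z))=t_i+\kappa_i(\omega)z_i+O(\|z\|^2),\qquad\kappa_i(\omega)>0 .
\end{equation}
They also give $\ang(\hat Z)-\omega=-c_0q(z)\sin2\omega+O(\|z\|^3)$, where $c_0>0$ and
\[
q(z)=g''(\phi_1^0)z_1^2-g''(\phi_2^0)z_2^2 .
\]
With $w(\omega)=-c_0\sin2\omega\,M\hat Z(\omega,0)\,\partial_\omega\Phi(\omega,0)$, it follows that
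\begin{equation}\label{drift}
\mathcal T(\hat Z(\omega,z),z)-\hat Z(\omega,z)=q(z)w(\omega)+O(\|z\|^3).
\end{equation}

Let $\mathcal A$ be the derivative of $\mathcal T(\cdot,0)$ at $\hat Z(\pi/4,0)$. By \eqref{drift}, it fixes the nonzero vector $u=\partial_\omega\hat Z(\pi/4,0)$. Let $\mathcal A_0\xi=M\xi\Phi(\pi/4,0)$; its eigenvalues lie in $(0,4/15]$. The map $Z\mapsto Z\Phi(\ang(Z),0)$ is the gradient of $\sum_i\phi_i^0\sigma_i(Z)^2/2$. Hence $\mathcal A$ and $\mathcal A_0$ are both self-adjoint for the inner product $\operatorname{tr}(\xi^TM^{-1}\xi')$. We use this inner product on $\R^{8\times2}$ from now on.

The range of $\mathcal A-\mathcal A_0$ lies in the span of $w=w(\pi/4)$, and $\langle u,(\mathcal A-\mathcal A_0)u\rangle>0$. So the difference is a positive multiple of $w\langle w,\cdot\rangle$, and $\langle u,w\rangle\ne0$. By eigenvalue interlacing, $\mathcal A$ has norm at most $4/15$ on the invariant subspace $u^\perp$.

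\paragraph{Step 3: an oscillating orbit.}
For each small $z$, the formula $Z=\hat Z(\omega,z)+\xi$ with $\xi\in u^\perp$ defines analytic local coordinates $(\omega,\xi)$. Let a dot denote a forward difference in $j$. Using the coordinates for $z_j$ at time $j$, the recursion $Z_{j+1}=\mathcal T(Z_j,z_j)$ becomes
\[
\dot\omega_j=\mathcal F_1(\omega_j,\xi_j,z_j,\dot z_j),\qquad
\xi_{j+1}=\mathcal F_2(\omega_j,\xi_j,z_j,\dot z_j),
\]
with $\mathcal F_1,\mathcal F_2$ analytic. By Step 2,
\begin{equation}\label{normal}
\mathcal F_1(\omega,0,z,0)=\beta(\omega)q(z)+O(\|z\|^3),\qquad
\mathcal F_2(\omega,0,z,0)=O(\|z\|^2),
\end{equation}
where $\beta(\pi/4)=\langle u,w\rangle/\|u\|^2\ne0$. At $(\pi/4,0,0,0)$ we also have $\partial_\xi\mathcal F_1=0$ and $\|\partial_\xi\mathcal F_2\|_2\le4/15$.

Fix $W$ with $q(e^W,e^{-W})>0>q(e^{-W},e^W)$. We use the controls
\[
z_j=\epsilon_j\big(e^{\zeta(\log j)},\,e^{-\zeta(\log j)}\big),\qquad\epsilon_j=(j\log j)^{-1/2},
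\]
where $\zeta$ is $C^2$, $|\zeta|\le W$, $|\zeta'|\le1/4$ and $|\zeta''|\le1$. Uniformly over such $\zeta$,
\begin{equation}\label{control}
-\dot z_{j,i}\asymp\epsilon_j/j=\epsilon_j^3\log j,\qquad
\dot z_{j+1}-\dot z_j=O(\epsilon_j/j^2).
\end{equation}

Start at a large time $j_0$ with $\omega=\pi/4$ and $\xi=0$, and let $\delta>0$ be small. As long as $|\omega_j-\pi/4|\le2\delta$, induction gives
\[
\|\xi_{j+1}\|\le\|\xi_j\|/2+c_1\epsilon_j^2,\qquad\|\xi_j\|\le4c_1\epsilon_j^2 ,
\]
with $c_1$ independent of $\delta$, $j_0$ and $\zeta$. Consequently,
\[
\dot\omega_j=\beta(\pi/4)q(z_j)+\{O(\delta)+o(1)\}\epsilon_j^2 .
\]
Take $\delta$ small and then $j_0$ large. Holding $\zeta$ at one of the values $\pm W$ now makes $\dot\omega_j\asymp\epsilon_j^2$, and holding it at the other makes $-\dot\omega_j\asymp\epsilon_j^2$.

Hold the first value until $\omega_j>\pi/4+\delta$. This takes finite time, since $\sum\epsilon_j^2=\infty$. Then move $\zeta$ smoothly to the second value, over an interval of fixed length in $\log j$. Meanwhile $\omega$ moves by $O(1/\log j)$, which is less than $\delta/2$. Hold the second value until $\omega_j<\pi/4-\delta$, switch back, and repeat.

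The orbit never leaves $|\omega-\pi/4|\le2\delta$. Since $\dot\omega_j$, $\xi_j$ and $z_j$ tend to zero, every $\hat Z(\omega,0)$ with $|\omega-\pi/4|\le\delta$ is a limit point. These points are distinct.

\paragraph{Step 4: the rule.}
By \eqref{normal}, the derivatives of $\mathcal F_2$ in $\omega$ and $z$ are $O(\epsilon_j)$ between consecutive points of the orbit. Taking differences and using \eqref{control}, we get
\[
\|\dot\xi_{j+1}\|\le\|\dot\xi_j\|/2+O(\epsilon_j)(|\dot\omega_j|+\|\dot z_j\|)+O(\epsilon_j/j^2)
=\|\dot\xi_j\|/2+O(\epsilon_j^3).
\]
So $\dot\xi_j=O(\epsilon_j^3)$. Now take differences of the analytic function $\sigma_i(\hat Z(\omega,z)+\xi)$. By \eqref{sv},
\[
\sigma_i(Z_{j+1})-\sigma_i(Z_j)=\kappa_i(\omega_j)\dot z_{j,i}+O(\epsilon_j^3).
\]
The first term dominates, by \eqref{control}. Thus from some time $j_1$ on, $\sigma_i(Z_j)$ decreases strictly to $t_i$, with decrements comparable to those of $z_{j,i}$.

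Let $\varphi$ interpolate linearly the points
\[
(0,0),\quad(t_2/2,0),\quad(t_i,\phi_i^0),\quad(\sigma_i(Z_j),\phi_i^0+z_{j,i})\qquad(i=1,2,\ j\ge j_1),
\]
and be constant beyond the largest node. For $j_1$ large, $\varphi$ is nondecreasing, Lipschitz and at most $1/2$. Then $\Theta(t)=t\varphi(|t|)$ is a Lipschitz thresholding rule with $\tau=t_2/2$.

For $t>\tau$, the product $su=t^2\varphi(t)\{1-\varphi(t)\}$ is $t^2$ times a positive nondecreasing function. It maps $(\tau,\infty)$ onto $(0,\infty)$ with a locally Lipschitz inverse. Hence the product condition holds. Started from $\alpha=0$ and $B=M^{-1}(Z_{j_1}-C)$, the algorithm \eqref{alg} follows the orbit of Step 3. \qed

\end{document}
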